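# The optimal number of communication rounds for distributed optimization with an unknown Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated dual decomposition solves strongly convex mixed $\mathcal L_1/\mathcal L_2$-norm problems to squared error $\varepsilon L\|z^*\|^2$ in $O(1/\sqrt\varepsilon)$ rounds of neighbor communication. Here $z^*$ is an optimal multiplier and $L$ is the Lipschitz constant of the dual gradient, which all units must be given. We determine the worst-case number of rounds when they are given only a bound $N$ on the number of units and constraints. For $\varepsilon\le 1/144$, $N\ge1/\sqrt\varepsilon$ and success probability $3/4$, it is

$$\Theta\left(\frac1{\sqrt\varepsilon}+\frac{\log N}{\log(2+\sqrt\varepsilon\log N)}\right).$$

The lower bound holds for all synchronous algorithms that communicate only between neighbors, however adaptive, with unlimited message size and local computation. An accelerated gradient method with randomized local step-sizes attains it. Deterministic algorithms that treat equally coupled neighbors alike need $\Omega((N/\varepsilon^2)^{1/5})$ rounds.

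*Keywords:* Distributed optimization, Accelerated gradient algorithm, Lower bounds, Step-size selection

## 1. Introduction

Accelerated gradient methods need the Lipschitz constant $L$ of the gradient to set their step-size. On a single processor this is a minor requirement, since backtracking gives the same $O(L/k^2)$ guarantee up to a constant factor [1]. A backtracking test, however, sums over all variables. In a network this is a global operation.

Giselsson, Doan, Keviczky, De Schutter and Rantzer [2] applied the accelerated method of [1, 3] to the dual of problems from distributed Model Predictive Control (MPC). Their iterations are local, but $L$ is the 2-norm of a matrix that no unit holds. In [2, Section 4.1] they suggest using its 1-norm $L_1$ or its Frobenius norm instead, and their experiments show that this slows the method. Local step-sizes based on other upper bounds appear in [4, 5]. For consensus problems, recent methods adapt the step-sizes to the iterates, in some variants through neighbor communication alone [6, 7].

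This leads to the question whether some local form of backtracking recovers the guarantee of [2] with the true $L$. It is a familiar fact that a 2-norm cannot be determined locally, since a regular graph of high girth looks like a tree. That fact limits step-sizes computed from the matrix. It does not answer the question, because an algorithm may use the right-hand side and its iterates, and need never estimate $L$.

We show that the answer is no, and we find the number of rounds needed up to a constant factor. The proof uses two problems that look the same to a constant fraction of the units but have very different solutions. One has a small Lipschitz constant and the other has small multipliers, so the guarantee demands high accuracy on both. The same pair shows that an algorithm which always matches the guarantee for the step-size $1/L_1$ can be forced to do no better, up to a constant, on a problem with $L\ll L_1$.

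The closest lower bounds that we know of concern decentralized optimization [8, 9] and linearly constrained first-order methods [10]. They hold when the problem constants are known, so they do not measure the cost of not knowing them. That cost has been studied in centralized stochastic optimization [11], where it is caused by noise. We borrow the use of covering graphs from Angluin [12] and that of tree-like neighborhoods from [13, 14]. Our upper bound builds on the power method with a random start [15]; a decentralized version is given in [16].

Section 2 defines the problem and the communication model. The hard problems are constructed in Section 3, and the lower bounds are proved in Section 4. Section 5 gives the matching algorithm, Section 6 an example, and Section 7 the conclusions.

## 2. Problem Setup

As in [2], we consider

$$\min_x\ \tfrac12x^THx+g^Tx+\gamma\|Px-p\|_1\quad\text{s.t.}\quad A_1x=B_1,\ \ A_2x\le B_2, \tag{1}$$

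where computational unit $i$ holds the block $x_i$ of $x$. Let $\mathcal A$ stack $A_1,A_2,P$, and let $\mathcal B$ stack $B_1,B_2,p$. Norms without a subscript are 2-norms, and $\|x\|_H^2=x^THx$.

**Assumption 1.** *The matrix $H$ is positive definite and block diagonal, with one block $H_i$ per unit. Each row of $\mathcal A$ is owned by one unit whose variables appear in it. The rows of $A_1$ and $P$ are linearly independent, and some feasible point satisfies $A_2x<B_2$.*

The dual problem is to minimize

$$f(z)=\tfrac12(\mathcal A^Tz+g)^TH^{-1}(\mathcal A^Tz+g)+\mathcal B^Tz$$

over a box $Z$. Its factors are $\mathbb R$, $[0,\infty)$ and $[-\gamma,\gamma]$ for the three kinds of rows. Let $z^*$ be the minimizer of least norm, and put

$$x(z)=-H^{-1}(\mathcal A^Tz+g),\qquad Q=\mathcal AH^{-1}\mathcal A^T,\qquad L=\|Q\|,\qquad L_1=\|Q\|_1 .$$

The solution of (1) is $x^*=x(z^*)$. Since $f$ is quadratic and $z^*$ is optimal, every $z\in Z$ satisfies

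$$\tfrac12\|x(z)-x^*\|_H^2=f(z)-f(z^*)-\nabla f(z^*)^T(z-z^*)\le f(z)-f(z^*). \tag{2}$$

Two units are *neighbors* if one owns a row that involves the other. The *size* of a problem is the larger of its number of units and its number of rows.

**Assumption 2.** *The units know a bound $N$ on the size, and they have distinct labels in $\{1,\dots,N\}$. Initially unit $i$ knows $\gamma$, $H_i$, $g_i$, its own rows with their types and right-hand sides, its own columns of $\mathcal A$, and the labels of itself and its neighbors. In each synchronous round it may send one message to each neighbor. After $k$ rounds it outputs $\hat x_i$.*

Messages and local computations are unrestricted, and arithmetic is exact. Private and shared randomness are allowed.

We call an algorithm *symmetric* if it is deterministic, ignores labels, and distinguishes neighbors only by the blocks of $\mathcal A$ that couple them to the unit. A message then depends only on the sender's state and these blocks. A new state depends only on the old state and the multiset of pairs (coupling blocks, received message). Deterministic step-size and restart rules built from sums, maxima and minima over neighbors are symmetric.

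Let $K(\varepsilon,N)$ be the least $k\ge1$ for which some $k$-round algorithm achieves

$$\|\hat x-x^*\|_H^2\le\varepsilon L\|z^*\|^2 \tag{3}$$

with probability at least $3/4$ on every labeled problem of size at most $N$. Define $K_{\rm sym}(\varepsilon,N)$ in the same way for symmetric algorithms.

**Remark 1.** *The point $x(0)$ satisfies (3) with $\varepsilon=1$ and needs no communication. If the units are also given $L$, then $j$ iterations of [2, Algorithm 4.1] from zero take $2j$ rounds. By [2, Theorem 1] and (2), they achieve $\varepsilon=4/(j+1)^2$ for every $N$.*

## 3. Hard problems

All problems in this section have one variable and one row per unit, and take the form

$$\min_x\ \tfrac12\|x\|^2\quad\text{s.t.}\quad Ax=b,\qquad A=\eta I+W-W^T,\qquad b=AA^Ty. \tag{4}$$

Here $\eta>0$, and $W_{uv}$ is the number of arcs from $u$ to $v$ in a directed multigraph. Since $W-W^T$ is skew-symmetric, $A$ is invertible and Assumption 1 holds. Moreover,

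$$x^*=A^Ty,\qquad z^*=-y,\qquad Q=\eta^2I-(W-W^T)^2. \tag{5}$$

Propositions 1 and 2 below are proved in the Appendix.

### 3.1. The graphs

A directed multigraph is *$d$-regular* if all its in-degrees and out-degrees equal $d$. A vertex is *good* if, with directions ignored, the vertices within distance $k+1$ of it induce a tree.

**Proposition 1.** *There is an absolute constant $C_0\ge4$ such that the following hold for all $k\ge1$.*

1. *For every even $d\ge2$ there is a $d$-regular multigraph on $n$ vertices with $(4k+5)n\le d^{C_0k}$ and $\|W-W^T\|^2\le C_0d$, in which at least half of the vertices are good.*
2. *For every power of two $d\ge2$ there is a $d$-regular graph on $n=4d$ vertices with $\|W-W^T\|^2=4d$, with no loops and at most one arc between any two vertices.*

### 3.2. Formulation of the two problems

Fix a graph from Proposition 1 and a parameter $\tau\ge4$. Define $\eta$, $\kappa$ and $T$ by

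$$\eta=\frac d{\tau k}=2d\sinh\kappa,\qquad T=2k+2 .$$

The *base problem* is (4) on this graph, with $y_v=1/\eta^2$ for all $v$.

The *layered problem* has units $(v,t)$, where $v$ is a vertex and $t=-T,\dots,T$. Each arc $u\to v$ gives the arcs $(u,t)\to(v,t+1)$ for $-T\le t<T$. On this graph we take (4) with the same $\eta$ and

$$y_{(v,t)}=\frac1{\eta^2}\left(1-\frac{\cosh\kappa t}{\cosh\kappa T}\right). \tag{6}$$

**Proposition 2.** *Both problems have $L\le L_1\le5d^2$. In addition:*

1. *The base problem has $b_v=1$, $x_v^*=1/\eta$ and $|z_v^*|=1/\eta^2$ for all $v$, and $L\le C_0d+\eta^2$. If it has a good vertex, then $L_1\ge4d^2$.*
2. *The layered problem has*
$$b_{(v,t)}=1\ \text{ for }|t|\le2k,\qquad x^*_{(v,t)}\le\frac1{3\eta}\ \text{ for }|t|\le k,\qquad |z^*_{(v,t)}|\le\frac{2k^2}{d^2}\ \text{ for all }t .$$

In the base problem the contributions of the neighbors cancel, so each unit must meet its constraint through the small coefficient $\eta$. In the layered problem a slight slope of $x$ across the layers meets the same constraint far more cheaply.

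**Remark 2.** *In both problems $0\le y\le1/\eta^2$. Hence $x^*$ and $\|z^*\|$ do not change if $Ax=b$ is replaced by $Ax\ge b$, or by the penalty $\eta^{-2}\|Ax-b\|_1$. Problem (4) is also a one-step MPC problem: it asks for the least input $x$ that steers $\xi^+=\xi+Ax$ from $\xi=-b$ to the origin.*

## 4. Lower bounds

We first show that no algorithm does well on both problems. Relative to the scale $d^2$, a gain of order $\tau^2$ on the first forces a loss of order $\tau^2$ on the second.

**Theorem 1.** *Let $k\ge1$ and $\tau\ge4$, let $d\ge2$ be even, and let $N\ge d^{C_0k}$. Build the two problems from Proposition 1.1. For every $k$-round algorithm, one of the following holds with probability at least $1/3$ for some labeling:*

$$\|\hat x-x^*\|^2\ge\frac{d^2}{72\,\tau^2}\cdot\frac{\|z^*\|^2}{k^2}\qquad\text{on the base problem,} \tag{7}$$

$$\|\hat x-x^*\|^2\ge\frac{\tau^2d^2}{864}\cdot\frac{\|z^*\|^2}{k^2}\qquad\text{on the layered problem.} \tag{8}$$

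*For symmetric algorithms and $d$ a power of two, the same holds for the problems built from Proposition 1.2, provided only that $N\ge36dk$.*

*Proof.* We call a unit *blind* if it is a good vertex $v$ of the base problem, or a unit $(v,t)$ of the layered problem with $v$ good and $|t|\le k$. In the symmetric case we drop the requirement that $v$ be good. Blind units make up at least $1/2$ of the base problem. Since $(2k+1)/(4k+5)\ge1/3$, they make up at least $1/6$ of the layered problem.

We claim that all blind units, in both problems, have the same output distribution.

In the general case, assign the labels by a uniformly random injection into $\{1,\dots,N\}$. The output of a unit is determined by the shared randomness, and by the initial knowledge and private randomness of the units within distance $k$. That knowledge refers only to units within distance $k+1$.

For a blind unit of the base problem, these units form a tree of depth $k+1$ in which each non-leaf has $d$ incoming and $d$ outgoing arcs. For a blind unit $(v,t)$, they lie in the layers $|t'|\le2k+1$, and $(u,t')\mapsto u$ maps them isomorphically onto the tree around $v$. By Proposition 2, all right-hand sides within distance $k$ equal 1. The labels on the tree form a uniformly random injection in both cases. This proves the claim.

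In the symmetric case, consider the base units and the layered units with $|t|\le2k$. Each has diagonal coefficient $\eta$, right-hand side 1, $d$ neighbors with coupling $(A_{ij},A_{ji})=(1,-1)$, and $d$ neighbors with coupling $(-1,1)$. By induction on $j$, all base units and all layered units with $|t|\le2k-j$ have the same state after $j$ rounds. Taking $j=k$ proves the claim. The layered problem has size $4d(4k+5)\le36dk$.

Let $\Xi$ have the common output distribution. Either $\Xi\le2/(3\eta)$ or $\Xi>2/(3\eta)$ has probability at least $1/2$. Choose the base problem in the first case and the layered problem in the second. By Proposition 2, each blind unit of the chosen problem errs by at least $1/(3\eta)$ with probability at least $1/2$. The fraction $F\in[0,1]$ of blind units that do so satisfies

$$\mathbb E F\ge\tfrac12,\qquad\text{and hence}\qquad\Pr(F\ge\tfrac14)\ge\tfrac13 . \tag{9}$$

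By averaging, the last inequality also holds for some fixed labeling.

Suppose that $F\ge1/4$. In the base problem at least $1/8$ of all units err, so

$$\frac{\|\hat x-x^*\|^2}{\|z^*\|^2}\ge\frac18\cdot\frac1{9\eta^2}\cdot\eta^4=\frac{d^2}{72\,\tau^2k^2}.$$

In the layered problem at least $1/24$ of all units err, so

$$\frac{\|\hat x-x^*\|^2}{\|z^*\|^2}\ge\frac1{24}\cdot\frac1{9\eta^2}\cdot\frac{d^4}{4k^4}=\frac{\tau^2d^2}{864\,k^2}.\qquad\square$$

A first consequence concerns the step-size $1/L_1$ of [2].

**Corollary 1.** *Let $d\ge2$ be even, $N\ge d^{C_0k}$ and $\beta\ge1$. Suppose that a $k$-round algorithm has squared error at most $\beta L_1\|z^*\|^2/k^2$ with probability at least $3/4$ on every problem of size at most $N$. Then there is such a problem with $L/L_1\le C_0/d+1/k^2$ on which, with probability at least $1/3$, its squared error is at least $(c/\beta)L_1\|z^*\|^2/k^2$. The constant $c>0$ is absolute.*

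*Proof.* Take $\tau^2=4400\beta$. Then $\tau^2d^2/864>5\beta d^2\ge\beta L_1$, which rules out alternative (8). So (7) holds. The base problem has $4d^2\le L_1\le5d^2$ and $L\le C_0d+d^2/k^2$. $\square$

We now bound the number of rounds.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $0<\varepsilon\le1/144$ and $N\ge1/\sqrt\varepsilon$,*

$$K(\varepsilon,N)\ge c\left(\frac1{\sqrt\varepsilon}+\frac{\log N}{\log(2+\sqrt\varepsilon\log N)}\right), \tag{10}$$

$$K_{\rm sym}(\varepsilon,N)\ge c\left(\frac N{\varepsilon^2}\right)^{1/5}. \tag{11}$$

*Proof.* Suppose that a $k$-round algorithm achieves (3) with probability at least $3/4$ on all problems of size at most $N$. Put $u=\sqrt\varepsilon\,k$ and $a=\sqrt\varepsilon\log N$. Below, $C$ denotes absolute constants.

*Step 1: $u\ge1/54$.* This is the usual path argument (cf. [8]). If $4k+5>N$, then $9k>1/\sqrt\varepsilon$ and we are done. Otherwise take (4) on the directed path $-T\to\dots\to T$, with

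$$\eta=\frac1{4k}=2\sinh\kappa,\qquad y_t=\pm e^{-\kappa t}.$$

For $|t|<T$ we get $x_t^*=\eta y_t-(y_{t+1}-y_{t-1})=2\eta y_t$. For $|t|\le2k$ this gives $b_t=\eta x_t^*+x_{t+1}^*-x_{t-1}^*=0$. Hence the units with $|t|\le k$ cannot distinguish the two signs.

These units make up at least a third of the path. They have $|x_t^*|\ge\eta$, because $\kappa\le1/(8k)$. For one of the two signs, the fraction of them that err by at least $\eta$ therefore satisfies (9). Since $y_t^2\le3$ and $L\le5$, inequality (3) forces $15\varepsilon\ge\eta^2/12$. Thus $u^2\ge1/2880$.

*Step 2: a bound on $d$.* Suppose that Theorem 1 applies with degree $d$, and take $\tau=4d^{1/4}$. If (7) holds, then (3) and Proposition 2 give

$$\varepsilon\left(C_0d+\frac{d^{3/2}}{16k^2}\right)\ge\frac{d^{3/2}}{1152\,k^2}.$$

As $\varepsilon\le1/144$, the second term on the left is at most half of the right-hand side. So $u^2\ge\sqrt d/(2304C_0)$. If (8) holds, then $5\varepsilon d^2\ge d^{5/2}/(54k^2)$, so $u^2\ge\sqrt d/270$. In both cases

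$$d\le C_1u^4,\qquad C_1=(2304C_0)^2. \tag{12}$$

*Step 3: general algorithms.* Let $d$ be the least even integer above $C_1u^4$. It violates (12), so the size condition of Theorem 1 must fail. Hence $N<(2+C_1u^4)^{C_0k}$, which gives

$$a\le Cu\log(2+u).$$

If $u\le a$, it follows that $u\ge a/(C\log(2+a))$. If $u>a$, the same bound is immediate. Together with Step 1 this proves (10).

*Step 4: symmetric algorithms.* Let $d\ge2$ be the least power of two above $C_1u^4$. By Step 1, $d\le Cu^4$. The size condition must fail again, so $N<36dk\le C\varepsilon^2k^5$. This proves (11). $\square$

**Remark 3.** *Sparsity does not remove the obstruction in (10). Step 3 is needed only when $k\le\log N$, and then each unit in the hard problems has $O(\log^4N)$ neighbors.*

## 5. Distributed optimization algorithm

We now attain (10) with messages of the same length as in [2]. The units do not agree on an estimate of $L$, since that could take as many rounds as the diameter of the network. Each unit computes its own step-size, and we show that these step-sizes are valid together.

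**Algorithm 5.1.** ***Accelerated dual gradient method with local step-sizes***

Choose integers $r,j\ge1$.

1. Draw an independent standard normal $\omega_l$ for each row $l$. Compute $w=Q^r\omega$ by $r$ multiplications.
2. For $2r$ rounds, pass on the largest $|w_l|$ seen so far. Unit $i$ obtains the maximum $m_i$ over all rows owned within distance $2r$.
3. Set $D_{ll}=(N^4m_i)^{1/r}$ for each row $l$ owned by unit $i$. Let $D$ be the resulting diagonal matrix.
4. Starting from $z^0=z^{-1}=0$, compute for $h=0,\dots,j-1$
$$v^h=z^h+\frac{h-1}{h+2}(z^h-z^{h-1}),\qquad z^{h+1}=\mathcal P_Z\big(v^h-D^{-1}\nabla f(v^h)\big),$$
where $\mathcal P_Z$ is the projection onto $Z$. Output $\hat x=x(z^j)$.

Step 4 is [2, Algorithm 4.1] with $1/L$ replaced by $1/D_{ll}$ in row $l$. An iteration and a multiplication by $Q$ take two rounds each, so the total is $4r+2j$ rounds. The next proposition is proved in the Appendix.

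**Proposition 3.** *With probability at least $1-2/N$,*

$$Q\preceq D\preceq N^{5/r}L\,I. \tag{13}$$

**Theorem 3.** *Under Assumptions 1 and 2 the following hold.*

1. *With probability at least $1-2/N$, Algorithm 5.1 satisfies*
$$\|\hat x-x^*\|_H^2\le\frac{4N^{5/r}L\|z^*\|^2}{(j+1)^2}. \tag{14}$$
2. *For $0<\varepsilon\le1/144$ and $N\ge1/\sqrt\varepsilon$, with absolute implied constants,*
$$K(\varepsilon,N)=\Theta\left(\frac1{\sqrt\varepsilon}+\frac{\log N}{\log(2+\sqrt\varepsilon\log N)}\right). \tag{15}$$

*Proof.* We use the following result of [3]; see also [1]. For a convex function with 1-Lipschitz gradient on a closed convex set, $j$ accelerated steps of the above form with unit step-size leave a gap of at most $2R^2/(j+1)^2$. Here $R$ is the initial distance to a minimizer.

Assume (13). In the variable $D^{1/2}z$ the Hessian of $f$ is $D^{-1/2}QD^{-1/2}\preceq I$. Since $Z$ is a box and $D$ is diagonal, Step 4 is the unit-step method on $D^{1/2}Z$. Therefore

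$$f(z^j)-f(z^*)\le\frac{2\,z^{*T}Dz^*}{(j+1)^2},$$

and (14) follows from (2) and (13).

For the second statement, note that $N\ge12$, so $1-2/N\ge3/4$. Take $j=r$, and put $u=\sqrt\varepsilon\,r$ and $a=\sqrt\varepsilon\log N$. Then (14) implies (3) if $4e^{5a/u}\le u^2$, that is, if

$$u\log(u/2)\ge5a/2.$$

For a large enough absolute constant $C$, every $u\ge C(1+a/\log(2+a))$ satisfies $\log(u/2)\ge\frac12\log(2+a)$, and hence this condition. The algorithm uses $6r$ rounds, which gives the upper bound in (15). The lower bound is (10). $\square$

**Remark 4.** *For a fixed $\varepsilon\le1/144$, a constant number of rounds suffices when $L$ is given. When it is not, the optimal number is $\Theta(\log N/\log\log N)$, and symmetric algorithms need $\Omega(N^{1/5})$. On the other hand, $r=\lceil5\log N\rceil$ restores the bound of Remark 1 within a factor $e$ for all $j$, whatever the diameter.*

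## 6. Numerical Example

We evaluate the construction for symmetric algorithms with $k=100$, $d=2^{18}$ and $\tau=16$, so that $\eta=163.84$. Both right-hand sides are multiplied by $\eta$, which makes the base solution equal to 1. Table 1 is computed from the closed-form expressions in Section 3 and the Appendix.

*Table 1: The two problems. The last row gives the root mean square error over the blind units that (3) permits for $\varepsilon=4/51^2$.*

| | base | layered |
|---|---|---|
| units | $2^{20}$ | $405\cdot2^{20}$ |
| $\sqrt L$ | $\le1038$ | $\le524289$ |
| largest multiplier magnitude | $\le6.11\cdot10^{-3}$ | $\le1.22\cdot10^{-5}$ |
| $x^*$ at blind units | $1$ | $\le0.04$ |
| permitted error | $\le0.25$ | $\le0.36$ |

Given the respective value of $L$, the algorithm of [2] reaches this accuracy on both problems in 100 rounds. A symmetric algorithm that is not given $L$ outputs the same number at all blind units. The base problem requires this number to be at least $0.75$, and the layered problem requires it to be at most $0.40$.

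## 7. Conclusions

In the worst case, no algorithm that communicates only with neighbors can keep the size-independent guarantee of accelerated dual decomposition without information about $L$. For $\varepsilon\le1/144$ and $N\ge1/\sqrt\varepsilon$, formula (15) gives the necessary and sufficient number of rounds up to a constant factor. For symmetric algorithms the number of rounds grows at least polynomially in $N$.

We have not shown that the exponent $1/5$ in (11) is sharp. Nor have we determined the optimal dependence on the number of neighbors when that number is fixed and $N\to\infty$. The hard problems are large, and the constants have not been optimized.

## 8. Appendix

### 8.1. Proof for Proposition 1

We use the Kahn–Szemerédi eigenvalue bound [17] for the permutation model, in its form uniform in the degree [18, 19]:

> There are absolute constants $C$ and $n_0$ with the following property. Let $d\ge2$ be even and $n'\ge\max\{n_0,d\}$. Let $U=\sum_{j=1}^{d/2}(\Pi_j+\Pi_j^T)$, where the $\Pi_j$ are independent uniform permutation matrices of order $n'$. Then $\|U-\frac d{n'}\mathbf 1\mathbf 1^T\|\le C\sqrt d$ with probability at least $7/8$.

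Put $B=(2d)^{k+3}$ and $n'=\max\{n_0,9B^2\}$, and take two independent such matrices $U,U'$. With probability at least $3/4$ we have $\|U-U'\|\le2C\sqrt d$.

Fix a vertex of the multigraph $U+U'$. In breadth-first order, reveal the images and preimages under the $d$ permutations of all vertices within distance $k+1$ of it. Fewer than $B$ values are revealed, and fewer than $B$ vertices are met. Each new value is uniform over at least $n'-B$ vertices. So the probability that some new value is a vertex already met is at most $B^2/(n'-B)\le1/8$. If this does not happen, the fixed vertex is good.

By Markov's inequality, at least half of the vertices are good with probability at least $3/4$. Fix $U,U'$ with this property and the norm bound, and set

$$W=\begin{bmatrix}0&U\\U'&0\end{bmatrix},\qquad\text{so that}\qquad W-W^T=\begin{bmatrix}0&U-U'\\U'-U&0\end{bmatrix}.$$

This multigraph is $d$-regular, and $\|W-W^T\|^2\le4C^2d$. With directions ignored it is the bipartite double cover of $U+U'$, so both copies of a good vertex are good. It has $n=2n'$ vertices. Since $d\ge2$ and $k\ge1$, we have $(4k+5)n\le d^{C_0k}$ for a large enough absolute $C_0$. This proves the first statement.

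For the second, let $\Sigma$ be the Kronecker product of a Hadamard matrix of order $d$ with $\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. It has entries $\pm1$, zero row and column sums, and norm $2\sqrt d$. Take the complete bipartite graph with $2d$ vertices on each side. Direct an edge from left to right if its entry in $\Sigma$ is $1$, and from right to left otherwise. The result is $d$-regular, and

$$W-W^T=\begin{bmatrix}0&\Sigma\\-\Sigma^T&0\end{bmatrix}$$

has norm $2\sqrt d$. $\square$

### 8.2. Proof for Proposition 2

Write $S=W-W^T$. In both problems the absolute row sums of $S$ are at most $2d$. Since $Q$ is symmetric, (5) gives $L\le L_1\le\eta^2+4d^2\le5d^2$.

In the base problem $S\mathbf 1=0$, so $A\mathbf 1=A^T\mathbf 1=\eta\mathbf 1$. This gives the stated $b$, $x^*$ and $z^*$. Also $L=\eta^2+\|S\|^2\le\eta^2+C_0d$. At a good vertex, the row of $Q$ has diagonal entry $\eta^2+2d$ and $2d(2d-1)$ other entries of modulus 1. Hence $L_1\ge4d^2$.

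In the layered problem, $A$ and $A^T$ preserve the vectors that depend only on $t$. For such vectors and $|t|<T$,

$$(Ax)_t=\eta x_t+d(x_{t+1}-x_{t-1}),\qquad(A^Ty)_t=\eta y_t-d(y_{t+1}-y_{t-1}).$$

Inserting (6) and using $2d\sinh\kappa=\eta$, we obtain

$$x_t^*=\frac1\eta\left(1-\frac{\cosh\kappa t-\sinh\kappa t}{\cosh\kappa T}\right)=\frac1\eta\left(1-\frac{e^{-\kappa t}}{\cosh\kappa T}\right),\qquad|t|<T.$$

For $|t|\le T-2=2k$ it follows that

$$b_t=(Ax^*)_t=1-\frac{e^{-\kappa t}}{\cosh\kappa T}+\frac{2d\sinh\kappa}{\eta}\cdot\frac{e^{-\kappa t}}{\cosh\kappa T}=1 .$$

Next, $\kappa\le\eta/(2d)\le1/(8k)$ and $T\le4k$, so $\kappa T\le1/2$. We use the inequality $\cosh s\le e^{s^2/2}$. For $|t|\le k$ it gives $e^{-\kappa t}/\cosh\kappa T\ge e^{-1/4}>2/3$, and hence $x_t^*\le1/(3\eta)$. For all $t$ it gives

$$0\le y_t\le\frac{1-e^{-\kappa^2T^2/2}}{\eta^2}\le\frac{\kappa^2T^2}{2\eta^2}\le\frac{T^2}{8d^2}\le\frac{2k^2}{d^2}.\qquad\square$$

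### 8.3. Proof for Proposition 3

The entry $w_l$ is normal with mean zero and variance $q_l^2=(Q^{2r})_{ll}$. No row of $\mathcal A$ is zero, so $0<q_l\le L^r$. A standard normal variable has modulus below $N^{-2}$ with probability at most $N^{-2}$, and modulus above $N$ with probability at most $N^{-2}$. Hence, with probability at least $1-2/N$,

$$N^{-2}q_l\le|w_l|\le Nq_l\qquad\text{for all rows }l. \tag{16}$$

Assume (16). The upper bound in (13) follows at once.

For the lower bound, call two rows $l,l'$ adjacent if $Q_{ll'}\ne0$. Define the diagonal matrix $\Lambda$ by

$$\Lambda_{ll}=\max\{q_{l'}^{1/r}:\ l'\text{ is within distance }r\text{ of }l\}.$$

Adjacent rows involve a common unit, so their owners are within distance 2 in the network. Step 2 of the algorithm therefore reaches every row in this maximum, and (16) gives $D\succeq N^{2/r}\Lambda$. It remains to show that $\tilde Q=\Lambda^{-1/2}Q\Lambda^{-1/2}$ has norm at most $N^{2/r}$.

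Fix a row $l$, and let $J$ be the set of rows within distance $\lfloor r/2\rfloor$ of it. Any two rows of $J$ are within distance $r$ of each other. Let $v$ be a unit vector supported on $J$. Jensen's inequality, and the fact that the norm of a positive semidefinite matrix is at most its trace, give

$$(v^TQv)^{2r}\le v^TQ^{2r}v\le\sum_{l'\in J}q_{l'}^2\le N\Big(\min_{l'\in J}\Lambda_{l'l'}\Big)^{2r}.$$

So the principal submatrix $\tilde Q_J$ has norm at most $N^{1/(2r)}$. Every closed walk of length $r$ from $l$ stays in $J$, and thus

$$(\tilde Q^r)_{ll}=\big((\tilde Q_J)^r\big)_{ll}\le N^{1/2}.$$

Since $\tilde Q$ is positive semidefinite, $\|\tilde Q\|^r\le\operatorname{tr}\tilde Q^r\le N^{3/2}\le N^2$. $\square$
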